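# Totally Asynchronous Distributed Quadratic Programming: Universality of Diagonal Dominance and a Sharp Limit on Scalability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large quadratic programs are often solved by networks of agents, and some networks offer no bound on communication delays. Block-based algorithms that tolerate unbounded delays usually assume diagonal dominance. We determine how much of this assumption a better algorithm can remove. We allow nonlinear update laws with arbitrary memory, and we ask that they converge to a stable rest state despite delays and vanishing message errors. We first show that every such law can be replaced by a linear, diagonally dominant iteration in auxiliary variables that uses the same links and the same information. We then show that problems with $d\ge3$ couplings per variable have a sharp threshold at the condition number $(d+2\sqrt{d-1})/(d-2\sqrt{d-1})$. Below it, every problem can be solved by agents that each track a bounded number of variables and choose their stepsizes independently. Above it, there are problems for which every such law needs an agent that tracks a constant fraction of all variables.

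## I. Introduction

Networks of robots, sensors and processors routinely need to solve quadratic programs (QPs) that are too large for any one member. When links are unreliable or jammed, it is natural to ask for a *totally asynchronous* algorithm [3], meaning one that converges with no bound on delays. For the algorithm to scale, each agent should also be concerned with only a small part of the problem.

Ubl and Hale [1] posed this problem for an arbitrary positive definite Hessian $Q$, with independently chosen stepsizes and regularizations, and sought an answer in terms of the condition number $k_Q$. Their gradient method does not in fact converge for every $Q\succ0$ (see Section VII), and their later paper [2] assumes block diagonal dominance. The obstacle is the theorem of Chazan and Miranker [4]: the iteration $z\leftarrow Mz+b$ converges under all delays if and only if $\rho(|M|)<1$, where $|M|$ is the entrywise absolute value. Similar hypotheses appear in work on momentum methods [5], [6]. Other approaches avoid them by restricting or randomizing the schedule [7], [8], or by numbering rounds to restore synchrony [9].

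The Chazan–Miranker theorem concerns one given iteration, as does the converse theorem of [11] for finite state spaces. Neither rules out a better algorithm with memory, auxiliary variables, preconditioning or nonlinear updates. In this paper we prove two results that cover all of these at once.

The first result is that diagonal dominance is universal. Suppose that a law converges to a stable rest state under total asynchrony and vanishing message errors. Then there is a linear law with $\rho(|M|)<1$ in which each agent has the same data and each link carries the same information at rest (Theorem 1). The only obstruction to either kind of law is a bounded, locally consistent family of false solutions. For linear laws, this obstruction prevents convergence even without message errors (Theorem 2).

The second result answers the question of [1] in terms of the condition number. For $d\ge3$ define
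$$\kappa_d:=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}},$$
so that $\kappa_3\approx33.97$, $\kappa_4\approx13.93$ and $\kappa_5=9$. Suppose each of the $n$ variables is coupled to at most $d$ others. For a fixed condition number below $\kappa_d$, it suffices that each agent track $O(1)$ variables (Theorem 3). Above $\kappa_d$, there are problems on which some agent must track $\Omega(n)$ variables (Theorem 4). This holds even if the law is designed with full knowledge of $Q$ and all agents can communicate directly.

The closest positive result is due to Shin, Zavala and Anitescu [10], who prove asynchronous convergence of overlapping block updates when the overlap is large enough. Our Algorithm 2 is a version of their method. On general graphs of degree $d$, their estimate gives an overlap independent of $n$ when $k_Q<d/(d-2)$. We reach $\kappa_d$, with constraints, by using the weighting method of Combes and Thomas [16], which here gives the decay rate of [17]. The closest negative result that we know, apart from [4], is due to Ruozzi and Tatikonda [12]. They use graph covers to show that a class of message-passing schemes cannot go beyond scaled diagonal dominance.

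Our false solutions are a real-valued analogue of the pebble-game strategies used for width lower bounds in proof complexity [13]. To construct them we adapt closure and long-path arguments for sparse graphs [15], [14], and we use the signings of Marcus, Spielman and Srivastava [18].

Section II states the problems, and Section III defines the class of update laws. Section IV characterizes convergence. Sections V and VI treat the two sides of the threshold. Section VII gives corollaries and discusses scope, and Section VIII concludes.

## II. Background and Problem Statement

We consider $n$ scalar variables partitioned among $N$ agents, indexed by $[N]:=\{1,\dots,N\}$. Agent $i$ owns the block $x_i\in\mathbb R^{n_i}$. We allow $n_i=0$, so that relays and servers count as agents. The $v$-th scalar entry of $x\in\mathbb R^n$ is $x[v]$, and $\mathbf e_v$ is the corresponding unit vector. The objective is
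$$f(x):=\tfrac12x^TQx+r^Tx .$$

**Assumption 1.** The matrix $Q$ is symmetric and positive definite. △

The minimizer of $f$ is $\hat x=-Q^{-1}r$. We regard $Q$ as fixed and $r$ as the input, so that instances can be indexed by $\hat x\in\mathbb R^n$. Set constraints are added in Section V. We write $k_Q:=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. Agents $i\ne j$ are *neighbors* if the block $Q_{ij}$ is nonzero, and a problem has *degree* $d$ if no agent has more than $d$ neighbors.

*Problem 1:* Determine what information agents must hold and exchange in order to minimize $f$ under total asynchrony. △

*Problem 2:* Determine the condition numbers for which every problem of degree $d$ can be solved under total asynchrony by agents that each track a bounded number of variables. △

The next section makes these terms precise.

## III. General Multi-Agent Update Laws

Agent $i$ knows the entries $r[D_i]$ for some set $D_i\subset[n]$, and it stores a state $z_i$ in a normed space $Z_i$. Its estimate of $\hat x_i$ is the output $o_i(z_i)$. Agent $j$ sends agent $i$ the message $g_{ij}(z_j)$, which also lies in a normed space. A missing link is a constant map $g_{ij}$. The maps $o_i$ and $g_{ij}$ are continuous, while the update maps $F_i$ below are arbitrary. All of them may depend on the whole of $Q$. We use the norm $\|z\|:=\max_i\|z_i\|$.

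*Algorithm 1:* Agent $i$ keeps its state at times $k\notin K^i$. At times $k\in K^i$ it executes
$$m_{ij}(k)=g_{ij}\big(z_j(\tau^i_j(k))\big)+\xi_{ij}(k)\quad(j\ne i),$$
$$z_i(k+1)=F_i\big(z_i(k),\,(m_{ij}(k))_{j\ne i},\,r[D_i]\big).\qquad\diamond$$

Here $\tau^i_j(k)\in\{0,\dots,k\}$ is the time at which the message was formed, and $\xi_{ij}(k)$ is a transmission error. An agent's own state is never delayed or corrupted.

**Assumption 2.** Each $K^i$ is infinite, and $\tau^i_j(k)\to\infty$ as $k\to\infty$ in $K^i$. △

An *execution* is a run of Algorithm 1 that satisfies Assumption 2. It is *order-preserving* if every $\tau^i_j$ is nondecreasing. A *synchronous run* has all agents updating at all times, with no delays or errors. We consider only laws that work when run synchronously, in the following local sense.

**Assumption 3.** There is a continuous map $\hat x\mapsto z^*(\hat x)$, the *rest state*, such that $z^*(\hat x)$ has outputs $\hat x$ and is a fixed point of the synchronous iteration for $r=-Q\hat x$. For every compact $C\subset\mathbb R^n$ and $\epsilon>0$ there is $\eta>0$ such that, for all $\hat x\in C$, a synchronous run that starts within $\eta$ of $z^*(\hat x)$ stays within $\epsilon$ of it and converges to it. △

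From now on, a *law* is an instance of Algorithm 1 that satisfies Assumption 3. Its *rest messages* are $g^*_{ij}(x):=g_{ij}(z_j^*(x))$ for $j\ne i$. We also set $g^*_{ii}:=z_i^*$.

*Definition 1:* A law is *reliable* if, for every $\hat x$, every execution whose errors tend to zero converges to $z^*(\hat x)$. ▲

The errors in this definition prevent agents from hiding round numbers in ever finer digits of their messages.

*Definition 2:* For $i,j\in[N]$, let $V_{ij}$ be the orthogonal complement of the subspace
$$\{y\in\mathbb R^n:\ g^*_{ij}(x+ty)=g^*_{ij}(x)\text{ for all }x\in\mathbb R^n,\ t\in\mathbb R\}.$$
The sets $D_i$ and the subspaces $V_{ij}$ form the law's *information pattern*. ▲

Thus $V_{ij}$ is the space of linear functions of $\hat x$ on which the rest message from $j$ to $i$ depends, and $V_{ii}$ plays the same role for agent $i$'s state. We always have $V_{ij}\subset V_{jj}$, and $\mathbf e_v\in V_{ii}$ for each variable $v$ owned by agent $i$. We call any collection $(D_i,V_{ij})$ with these two properties a *pattern*, and we define
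$$W_i:=\operatorname{span}\{Q\mathbf e_v:v\in D_i\}+\sum_{j\in[N]}V_{ij}.$$

*Definition 3:* Agent $i$ *tracks* variable $v$ if $\mathbf e_v$ is not orthogonal to $W_i$. Equivalently, changing $\hat x[v]$ alone can change the agent's data, its rest state, or a rest message that it receives. The *width* of a law is the largest number of variables tracked by one agent. ▲

With one variable per agent, gradient and momentum methods have width at most $d+1$. Quantities that vanish at rest, such as residuals, add nothing to the width.

*Definition 4:* A law is *diagonally dominant* if its states are finite lists of real numbers, its messages and outputs are sublists, and its synchronous iteration is $z\leftarrow Mz+Br$ with $\rho(|M|)<1$. ▲

The following standard estimate shows that the usual method of proof, contraction in a block-maximum norm, always gives reliability.

**Lemma 1.** Fix $r$, a state $z^*$ and $q\in(0,1)$. Suppose that for all states and messages we have $\|g_{ij}(z_j)-g_{ij}(z_j^*)\|\le\|z_j-z_j^*\|$ and
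$$\|F_i(z_i,(m_{ij}),r[D_i])-z_i^*\|\le q\max\Big\{\|z_i-z_i^*\|,\ \max_{j\ne i}\|m_{ij}-g_{ij}(z_j^*)\|\Big\}.$$
Then every execution whose errors tend to zero converges to $z^*$. In particular, diagonally dominant laws are reliable.

*Proof:* Let $\bar\xi$ bound the errors. By induction, $\|z(k)-z^*\|\le\max\{\|z(0)-z^*\|,\,q\bar\xi/(1-q)\}$. Hence $E:=\limsup_k\|z(k)-z^*\|$ is finite, and Assumption 2 gives $E\le qE$. If $\rho(|M|)<1$, there are a positive vector $\omega$ and $q<1$ with $|M|\omega\le q\omega$. The hypotheses then hold in the maximum norms with weights $1/\omega$. ∎

## IV. Characterization of Asynchronous Convergence

This section solves Problem 1. The obstruction to convergence is the following.

*Definition 5:* A *decoy* for a pattern is a family of bounded sets $Y_1,\dots,Y_N\subset\mathbb R^n$ such that:

- (D1) $(Qy)[D_i]=0$ for all $i$ and all $y\in Y_i$.
- (D2) For all $j\ne i$ and $y\in Y_i$, there is $y^j\in Y_j$ with $y-y^j\perp V_{ij}$.
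- (D3) For some $i$, some $y\in Y_i$ is not orthogonal to $V_{ii}$. ▲

For $y\in Y_i$, the false solution $\hat x+y$ agrees with agent $i$'s data. Each other agent can confirm it on the basis of a false solution of its own.

**Theorem 1.** For any pattern, the following are equivalent:

1. Some reliable law has this pattern.
2. The pattern has no decoy.
3. Some diagonally dominant law has this pattern.

The proof rests on the next two lemmas.

### A. Decoys Prevent Convergence

**Lemma 2.** Let $(Y_i)$ be a decoy for the pattern of a law. Fix $\hat x$, an agent $i_0$, a vector $y_0\in Y_{i_0}$, a number $\delta>0$, reals $t_1,t_2,\dots$ and positive reals $\epsilon_1,\epsilon_2,\dots$. There is an order-preserving execution starting at $z^*(\hat x)$, with errors bounded by $\delta$ and tending to zero, such that
$$\|z_{i_0}(k_p)-z^*_{i_0}(\hat x+t_py_0)\|\le\epsilon_p$$
at some times $k_1<k_2<\cdots$.

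*Proof:* We build a finite episode for each $p$. Write $t=t_p$ and $\delta'=\delta/p$. Let $C$ be a compact set containing $\hat x+\theta ty$ for all $\theta\in[0,1]$ and $y\in\bigcup_iY_i$. Since $z^*(C)$ is compact, there is $\epsilon\in(0,\epsilon_p]$ such that
$$x\in C,\ \|z_j-z_j^*(x)\|\le\epsilon\quad\Longrightarrow\quad\|g_{ij}(z_j)-g^*_{ij}(x)\|\le\delta'/3 .$$
Take $\eta\le\epsilon$ from Assumption 3. For an integer $S$, set
$$x(y,a):=\hat x+(at/S)\,y,\qquad a=0,\dots,S.$$
Choose $S$ so large that, for all $y\in\bigcup_iY_i$, changing $a$ by one changes $z^*(x(y,a))$ by at most $\eta/2$ and each rest message by at most $\delta'/3$. Say that agent $i$ is *at* $x$ if its state is within $\eta/2$ of $z_i^*(x)$.

*One move.* Let $y\in Y_i$, and take the vectors $y^j$ from (D2). Suppose agent $i$ is at $x(y,a\pm1)$. Suppose also that each $j\ne i$ was at $x(y^j,a')$ at some earlier time, where $|a'-a|\le1$. We claim that the messages formed at those times, with errors at most $\delta'$, can bring agent $i$ to $x:=x(y,a)$.

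Consider the synchronous run for the input $-Qx$ that starts from agent $i$'s current state and from $z_j^*(x)$ for $j\ne i$. It starts within $\eta$ of $z^*(x)$. It therefore brings agent $i$ to $x$ in finitely many steps, using messages within $\delta'/3$ of $g^*_{ij}(x)$. By (D1), the input $-Qx$ agrees with $r$ on $D_i$. The same messages thus have the same effect on agent $i$ in the true instance.

Agent $j$'s old message is within $\delta'/3$ of $g^*_{ij}(x(y^j,a'))$. By (D2) this equals $g^*_{ij}(x(y,a'))$, which is within $\delta'/3$ of $g^*_{ij}(x)$. Each required message is therefore within $\delta'$ of the old one, which proves the claim.

*Tours.* In the tour $(i,y,s)$, agent $i$ alone updates, and it visits $x(y,a)$ for $a=0,1,\dots,s,s-1,\dots,0$. A tour with $s=0$ is one idle step. Form a tree with root $(i_0,y_0,S)$, in which a node $(i,y,s)$ with $s\ge1$ has one child $(j,y^j,s-1)$ for each $j\ne i$. Order the nodes of each level consistently with the order of their parents. Starting with all agents at $\hat x$, carry out the tours one at a time in this order, first for $s=0$, then for $s=1$, and so on.

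Each tour can be carried out from the messages of its children's tours. An upward move to $a$ uses the children's upward visits to $a-1$, and a downward move to $a$ uses their downward visits to $a$. The top visit of a tour counts as both. Every tour returns its agent to $\hat x$, and the root tour visits $\hat x+ty_0$.

Within a tour, messages are read in the order in which they were formed. The children performed by agent $j$ occur in the same order as their parents performed by agent $i$. Hence the episode is order-preserving.

*Joining episodes.* After each episode, run synchronously for at least one step, until all agents are close enough to $z^*(\hat x)$ to begin the next one. Assumption 3 ensures that this happens. Each episode reads only messages formed within it, so Assumption 2 holds and order is preserved throughout. ∎

### B. Convergence via Nested Polytopes

**Lemma 3.** A pattern with no decoy is the pattern of a diagonally dominant law.

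*Proof:* Let $P_{ij}$ be the orthogonal projection onto $V_{ij}$. Choose an orthonormal basis $\mathcal B_i$ of $V_{ii}$ that contains $\mathbf e_v$ for each variable owned by agent $i$. Define
$$C_i^0:=\{y\in V_{ii}:|\psi^Ty|\le1\text{ for all }\psi\in\mathcal B_i\},$$
and for $s\ge1$,
$$Y_i^s:=\{y\in W_i:(Qy)[D_i]=0,\ P_{ij}y\in P_{ij}C_j^{s-1}\text{ for all }j\in[N]\},\qquad C_i^s:=P_{ii}Y_i^s .$$
A vector $y\in W_i$ is determined by $(Qy)[D_i]$ and the projections $P_{ij}y$. All of these sets are therefore bounded polytopes containing $0$. The constraint with $j=i$ shows that $C_i^s$, and hence $Y_i^s$, decreases with $s$.

Since $V_{ij}\subset V_{jj}$, we have $P_{ij}C_j^s=P_{ij}Y_j^s$. By compactness, the sets $\bigcap_sY_i^s$ satisfy (D1) and (D2), so they must violate (D3). Compactness then gives $\bigcap_sC_i^s=\{0\}$, and so there is $\bar s\ge1$ with
$$C_i^{\bar s}\subset\tfrac12C_i^0\quad\text{for all }i.\tag{1}$$

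For $\phi\in V_{ii}$, let $h_i^s(\phi):=\max\{\phi^Ty:y\in C_i^s\}$. Then $h_i^0(\phi)=\sum_{\psi\in\mathcal B_i}|\psi^T\phi|$. For $s\ge1$, the number $h_i^s(\phi)$ is the value of a linear program over $Y_i^s$. The constraint $y\in W_i$ can be dropped from this program, because projecting onto $W_i$ affects neither the objective nor the other constraints. Linear programming duality gives a vector $b$ supported on $D_i$ and vectors $\phi_j\in V_{ij}$ with
$$\phi=Qb+\sum_{j\in[N]}\phi_j,\qquad\sum_{j\in[N]}h_j^{s-1}(\phi_j)=h_i^s(\phi).\tag{2}$$

Build a finite forest with a root $(i,\bar s,\psi)$ for each $i$ and each $\psi\in\mathcal B_i$. A node $(i,s,\phi)$ with $s\ge1$ has a child $(j,s-1,\phi_j)$ for each nonzero $\phi_j$ in (2). For each node $\nu=(i,s,\phi)$, agent $i$ stores a scalar $z_\nu$ and updates it by
$$z_\nu\leftarrow\begin{cases}\sum_{\nu'\text{ child of }\nu}z_{\nu'}-b^Tr,&s\ge1,\\[2pt]\sum_{\psi\in\mathcal B_i}(\psi^T\phi)\,z_{(i,\bar s,\psi)},&s=0.\end{cases}$$
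Each child is sent to the agent that holds its parent. The outputs are the roots $(i,\bar s,\mathbf e_v)$ for the variables $v$ owned by agent $i$. To make the pattern exact, also add a parentless node $(j,0,\phi)$ for each $\phi$ in a basis of $V_{ij}$, $j\ne i$. It is sent to agent $i$, which ignores it.

By (2) and $Q\hat x=-r$, the values $z_\nu=\phi^T\hat x$ form a fixed point. This fixed point has the correct outputs and the given pattern.

Finally, give $\nu$ the weight $\omega_\nu:=h_i^s(\phi)+\vartheta N_\nu$, where $N_\nu$ is the number of nodes in its subtree. By (1), the roots $(i,\bar s,\psi)$ have weight at most $1$ when $\vartheta>0$ is small. In both cases of the update, the absolute coefficients multiplied by the corresponding weights then sum to at most $\omega_\nu-\vartheta$. Thus $|M|\omega<\omega$, and $\rho(|M|)<1$. ∎

*Proof of Theorem 1:* Lemma 3 shows that 2 implies 3, and Lemma 1 shows that 3 implies 1. Suppose a law's pattern has a decoy, and take $i$ and $y$ from (D3). By Definition 2, there are $\hat x$ and $t$ with $z_i^*(\hat x+ty)\ne z_i^*(\hat x)$. Lemma 2 with $t_p=t$ and $\epsilon_p\to0$ shows that the law is not reliable. ∎

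### C. Linear Laws

A law is *linear* if its spaces are finite-dimensional and all of its maps are linear. For such laws delays alone are enough, provided that messages may arrive out of order, as Assumption 2 permits.

**Theorem 2.** If the pattern of a linear law has a decoy, then for every $\hat x$ some error-free execution fails to converge to $z^*(\hat x)$.

*Proof:* See the appendix. ∎

## V. Well-Conditioned Quadratic Programs

We now solve Problem 2 below the threshold. In this section the objective is
$$f(x)+\sum_{i\in[N]}\varphi_i(x_i),\tag{3}$$
where each $\varphi_i$ is closed, proper and convex, and $\hat x$ denotes its minimizer. This form includes set constraints $x_i\in X_i$ and independent regularizations.

Let $\operatorname{dist}$ be the distance in the neighbor graph, and fix a radius $R\ge1$. Suppose values $y_j$ are given for the blocks at distance $R$ from agent $i$. Minimize (3) over the blocks at distance less than $R$ with these values held fixed, and let $\Phi_i(y)$ be the $i$-th block of the result. Computing $\Phi_i$ requires only the problem data of agents at distance less than $R$. We have $\Phi_i(\hat x)=\hat x_i$.

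**Lemma 4.** Let the problem have degree $d\ge3$, and let $\mu I\preceq Q\preceq LI$ with $\mu>0$ and $L/\mu<\kappa_d$. There is $R$, depending only on $d$ and $L/\mu$, such that
$$\|\Phi_i(y)-\Phi_i(y')\|_2\le\tfrac12\max_{j:\operatorname{dist}(i,j)=R}\|y_j-y_j'\|_2 .$$

*Proof:* Write $\rho_j=\operatorname{dist}(i,j)$. Let $u$ be the difference of the two local minimizers and let $\Delta=y-y'$, each extended by zero to $\mathbb R^n$. The optimality conditions and the monotonicity of $\partial\varphi_j$ give
$$u_j^T(Qu+Q\Delta)_j\le0\quad\text{for every }j .$$
Take $\beta>1$ and set $a_j=\beta^{-\rho_j}u_j$. Multiply the $j$-th inequality by $\beta^{-2\rho_j}$ and sum. Since $u_j^T(Q\Delta)_j=0$ unless $\rho_j=R-1$, we obtain
$$\sum_{j,l}\beta^{\rho_l-\rho_j}a_j^TQ_{jl}a_l\le\beta^{1-R}L\|a\|_2\|\Delta\|_2 .\tag{4}$$

Let $\chi=(\beta+\beta^{-1})/2$ and $\tilde a_j=(-1)^{\rho_j}a_j$. Neighbors satisfy $|\rho_l-\rho_j|\le1$, so the left side of (4) equals
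$$\frac{\chi+1}2a^TQa-\frac{\chi-1}2\tilde a^TQ\tilde a\ \ge\ \nu\|a\|_2^2,\qquad\nu:=\frac{(\chi+1)\mu-(\chi-1)L}2 .$$
At $\beta=\sqrt{d-1}$ we have $(\chi+1)/(\chi-1)=\kappa_d$, and hence $\nu>0$. We can therefore fix $\beta>\sqrt{d-1}$ with $\nu>0$. At most $d(d-1)^{R-1}$ agents lie at distance $R$, and $\|u_i\|_2\le\|a\|_2$. Thus
$$\|u_i\|_2\le\frac{L\sqrt d}{\nu}\Big(\frac{\sqrt{d-1}}\beta\Big)^{R-1}\max_j\|\Delta_j\|_2 ,$$
and the coefficient is at most $1/2$ for large $R$. ∎

*Algorithm 2:* Agent $i$ stores a copy $x^i_j$ of each block with $\operatorname{dist}(i,j)<R$, and it sends its state to its neighbors. For each $j$ with $1\le\operatorname{dist}(i,j)\le R$, it fixes a neighbor that is closer to $j$. Let $y_j$ be the value of block $j$ most recently received from that neighbor. At times in $K^i$, agent $i$ executes
$$x^i_i\leftarrow(1-\gamma_i)x^i_i+\gamma_i\Phi_i(y),\qquad x^i_j\leftarrow y_j\quad\big(1\le\operatorname{dist}(i,j)<R\big).\qquad\diamond$$

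**Theorem 3.** Under the hypotheses of Lemma 4, let agents independently choose any stepsizes $\gamma_i\in(0,1]$. Then every execution of Algorithm 2 whose errors tend to zero converges to the minimizer of (3). When all $\varphi_i=0$, Algorithm 2 is a reliable law of width at most $3(d-1)^R\max_in_i$.

*Proof:* Let $\omega=2^{1/R}$, and measure agent $i$'s state and outgoing messages in the norm $\max_j\omega^{-\operatorname{dist}(i,j)}\|x^i_j\|_2$. At rest, $x^i_j=\hat x_j$. Suppose agent $i$'s state and incoming messages are within $E$ of their rest values. Then
$$\|y_j-\hat x_j\|_2\le\omega^{\operatorname{dist}(i,j)-1}E .$$
Each new copy therefore has weighted error at most $E/\omega$. Lemma 4 and $\omega^R=2$ give $\|\Phi_i(y)-\hat x_i\|_2\le E/\omega$ as well. Lemma 1 now applies with
$$q=1-(1-2^{-1/R})\min_i\gamma_i .$$
Agent $i$ tracks only variables owned within distance $R$ of it, and at most $3(d-1)^R$ agents lie within that distance. ∎

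## VI. Width Lower Bound

We now complete the solution of Problem 2.

**Theorem 4.** Let $d\ge3$ and $\kappa>\kappa_d$. There are $c>0$ and matrices $Q\succ0$ of arbitrarily large size $n$, with $k_Q\le\kappa$ and $d$ nonzero off-diagonal entries per row, for which the following holds. Take any number of agents, any partition of the variables, and any law of width at most $cn$. Then for every $r$ and $\delta>0$, there is an order-preserving execution that starts at the rest state, has errors bounded by $\delta$ and tending to zero, and has unbounded outputs. If the law is linear, it also has an error-free execution that does not converge to the rest state.

The order $n$ is optimal, because an agent that receives all of $r$ can solve the problem alone. To prove the theorem, we construct a decoy for every pattern of small width.

### A. The Matrices

Since $\kappa>\kappa_d$, we can fix $\lambda\in(2\sqrt{d-1},d)$ with
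$$\frac{\lambda+2\sqrt{d-1}}{\lambda-2\sqrt{d-1}}\le\kappa .$$
Let $\zeta=d-\lambda$, and define
$$H:=\{(a,b):|a|\le1,\ |b|\le1,\ |a-b|\le\zeta\},\qquad T(a,b):=\Big(b,\frac{\lambda b-a}{d-1}\Big).$$
The set $H$ is invariant under negation and under exchange of coordinates. We also have $TH\subset H$. Indeed, for $(a,b)\in H$ and $b'=(\lambda b-a)/(d-1)$,
$$|b'|\le\frac{(\lambda-1)+\zeta}{d-1}=1,\qquad|b'-b|=\frac{|(b-a)-\zeta b|}{d-1}\le\frac{2\zeta}{d-1}\le\zeta .$$

The eigenvalues of $T$ are the roots of $(d-1)t^2-\lambda t+1$. They are real and positive, their product is less than $1$, and the polynomial is positive at $t=1$. Both therefore lie in $(0,1)$. Set $\eta=\min\{1,\zeta\}/(d+3)$, and fix $p\ge2$ with
$$T^{p-1}H\subset[-\eta,\eta]^2.\tag{5}$$
Put $\ell=2p$ and $\epsilon=1/(10\ell)$. For a set $U$ of vertices of a graph, $e(U)$ denotes the number of edges inside $U$.

**Lemma 5.** There are $c_0>0$ and $d$-regular bipartite graphs $G$ on arbitrarily many vertices $n$, with girth greater than $10\ell+2$, such that $e(U)\le(1+\epsilon)|U|$ whenever $|U|\le c_0n$.

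*Proof:* There are $d$-regular graphs of arbitrarily large girth [19], and passing to the bipartite double cover does not reduce girth. Fix such a bipartite graph on $n_0$ vertices. Replace each vertex by $J$ copies and each edge by an independent uniform perfect matching. The result is $d$-regular and bipartite, has $n=n_0J$ vertices, and has no smaller girth.

For a set $U$ of size $s\le J/2$, reveal one at a time the at most $ds$ edges at its vertices on one side of the bipartition. Each ends in $U$ with conditional probability at most $2s/J$. The probability that some set of size $s$ violates the bound is therefore at most
$$\binom ns2^{ds}(2s/J)^{(1+\epsilon)s}\le\big[3n_02^{d+1}(2s/J)^\epsilon\big]^s .$$
If $c_0$ is small, this is at most $3^{-s}$ for all $1\le s\le c_0n$. These bounds sum to less than $1$. ∎

By [18, Theorem 5.3], every $d$-regular graph has edge signs $\sigma_{vw}=\pm1$ such that all eigenvalues of the signed adjacency matrix $A_\sigma$ are at most $2\sqrt{d-1}$. Since $G$ is bipartite, the spectrum of $A_\sigma$ is symmetric about zero. Hence
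$$Q:=\lambda I-A_\sigma$$
is positive definite, with $k_Q\le\kappa$.

### B. Local Solutions

A *local solution* on a vertex set $U$ assigns a value $y_v$ to each $v\in U$, and a value $y_{vw}$ to each $v\in U$ and each neighbor $w$ of $v$ in $G$, such that
$$y_{vw}=y_w\ \text{ if }w\in U,\qquad\lambda y_v=\sum_{w\sim v}\sigma_{vw}y_{vw},\qquad(y_v,\sigma_{vw}y_{vw})\in H .$$
One may read $y_{vw}$ as the value that $v$ attributes to $w$. A local solution restricts to a local solution on any subset.

**Lemma 6.** A local solution on $U$ extends to:

(a) $U\cup\{w\}$, if $w\notin U$ has at most one neighbor in $U$;

(b) $U'=U\cup\{v_1,\dots,v_\ell\}$, if $v_0,\dots,v_{\ell+1}$ is a path whose ends lie in $U$ and whose interior vertices lie outside $U$ and each have exactly two neighbors in $U'$.

*Proof:* (a) If $w$ has no neighbor in $U$, set all new values to zero. If it has the neighbor $v\in U$, set $y_w=y_{vw}$ and $y_{wv}=y_v$. For its other neighbors $w'$, set
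$$\sigma_{ww'}y_{ww'}=\frac{\lambda y_w-\sigma_{vw}y_v}{d-1}.$$
The equation at $w$ holds. By the symmetries of $H$, both $(\sigma_{vw}y_v,y_w)$ and its reverse lie in $H$. The other new pairs equal $T(\sigma_{vw}y_v,y_w)$, which lies in $H$.

(b) Reversing the sign of a variable together with the signs of its edges preserves local solutions. We may therefore assume that all edges of the path have sign $+1$. Apply the formulas of (a) $p$ times from each end, ignoring the middle edge $v_pv_{p+1}$. By (5), the values at $v_{p-1},v_p,v_{p+1},v_{p+2}$ are at most $\eta$ in magnitude.

Now let $v_p$ and $v_{p+1}$ attribute to each other their actual values. For $j\in\{p,p+1\}$ and each of the $d-2$ neighbors $w$ of $v_j$ off the path, reset
$$\sigma_{v_jw}y_{v_jw}=\frac{\lambda y_{v_j}-y_{v_{j-1}}-y_{v_{j+1}}}{d-2}.$$
This restores the two equations. The reset values are at most $(d+2)\eta$ in magnitude, so all affected pairs lie in $H$ by the choice of $\eta$. ∎

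Call $U$ *small* if $|U|\le c_0n$, and define $\pi(U):=(1+2\epsilon)|U|-e(U)$. Lemma 5 gives $\pi(U)\ge\epsilon|U|$ for small $U$. Call a small set $U$ *closed* if $\pi(U')\ge\pi(U)$ for every small $U'\supset U$. We take $n\ge1/c_0$.

**Lemma 7.**

(a) Every small set $S$ lies in a closed set of size at most $(10\ell+2)|S|$.

(b) Every singleton is closed.

(c) A local solution on a closed set $U$ extends to every small $U'\supset U$.

*Proof:* (a) A small superset $U$ of $S$ that minimizes $\pi$ is closed. It satisfies $\epsilon|U|\le\pi(U)\le\pi(S)\le(1+2\epsilon)|S|$.

(b) A singleton has $\pi=1+2\epsilon$. A small set with at least $10\ell+2$ vertices has $\pi\ge\epsilon(10\ell+2)=1+2\epsilon$. A smaller nonempty set induces a forest, so it also has $\pi\ge1+2\epsilon$.

(c) We induct on the size of $W=U'\setminus U$, and we measure degrees in the graph induced on $U'$. If some vertex of $W$ has degree at most one, we remove it, apply the induction hypothesis, and restore it by Lemma 6(a).

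Otherwise, let $e(W,U)$ count the edges between $W$ and $U$. Closedness gives $e(W)+e(W,U)\le(1+2\epsilon)|W|$, and hence
$$e(W,U)+\sum_{w\in W}(\deg w-2)\le4\epsilon|W| .$$
Let $W_2$ be the set of vertices of $W$ of degree two. Then $|W_2|\ge(1-4\epsilon)|W|$. Since $\deg w\le3(\deg w-2)$ on $W\setminus W_2$, at most $12\epsilon|W|$ edges join $W_2$ to the rest of $U'$.

The components of $W_2$ are cycles and paths. Any cycle has more than $10\ell+2$ vertices. If there is no cycle, there are at most $6\epsilon|W|$ paths, because each accounts for two of the joining edges. One of them then has at least $(1-4\epsilon)/(6\epsilon)\ge\ell$ vertices.

In either case $W_2$ contains $\ell$ consecutive vertices. By the girth bound, they are the interior of a path in $U'$. We remove them, apply the induction hypothesis, and restore them by Lemma 6(b). ∎

### C. Proof of Theorem 4

Let $c=c_0/(20\ell+4)$, and let $S_i$ be the set of variables tracked by agent $i$. By Lemma 7(a), $S_i$ lies in a closed set $U_i$ with $|U_i|\le c_0n/2$. Let $Y_i\subset[-1,1]^n$ consist of the vectors that agree on $U_i$ with the values $y_v$ of a local solution on $U_i$, and that vanish elsewhere. We check that $(Y_i)$ is a decoy.

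For (D1), let $v\in D_i$. Then $v$ and all of its neighbors lie in $S_i$, so $(Qy)[v]=0$ for all $y\in Y_i$.

For (D2), take $y\in Y_i$. The set $U_i\cup U_j$ is small, so by Lemma 7(c) the underlying local solution extends to it. Restricting the extension to $U_j$ gives $y^j\in Y_j$ that agrees with $y$ on $U_i\cap U_j$. Since $V_{ij}\subset W_i\cap W_j$, every vector in $V_{ij}$ is supported on $S_i\cap S_j$. Hence $y-y^j\perp V_{ij}$.

For (D3), let agent $i$ own variable $v$. The values $y_v=\eta$ and $\sigma_{vw}y_{vw}=\lambda\eta/d$ form a local solution on $\{v\}$. By Lemma 7(b) and (c), it extends to $U_i$. This gives $y\in Y_i$ with $y[v]=\eta$.

Apply Lemma 2 to this $y$, with scalars $t$ tending to infinity. By continuity of $o_i$, the tolerances can be chosen so that agent $i$'s output for variable $v$ comes within $1$ of each target $\hat x[v]+t\eta$. The outputs are therefore unbounded. The claim about linear laws follows from Theorem 2. ∎

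## VII. Discussion of Results

We record three consequences. Recall that a square matrix $B$ with nonzero diagonal is an *H-matrix* if $\rho(|I-\operatorname{diag}(B)^{-1}B|)<1$. Equivalently, some rescaling of its columns makes it strictly diagonally dominant. The first corollary concerns the communication model of [1].

**Corollary 1.** Suppose each agent $i$ owns the single variable $x[i]$, knows only $r[i]$, and sends only its estimate of $\hat x[i]$. Whatever memory and update maps are allowed, a reliable law exists if and only if $Q$ is an H-matrix.

*Proof:* Let $J=|I-\operatorname{diag}(Q)^{-1}Q|$. If $\rho(J)<1$, the Jacobi method is reliable. Otherwise the Perron–Frobenius theorem gives a nonzero $u\ge0$ with $Ju\ge u$. Set
$$Y_i=\{y:|y|\le u,\ (Qy)[i]=0\}.$$
On $Y_i$, the entry $y[i]$ takes every value in $[-u[i],u[i]]$. Since $V_{ij}\subset\operatorname{span}\{\mathbf e_j\}$ for $j\ne i$, these sets form a decoy. ∎

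For example, let $Q$ be the $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $0.6$. It is positive definite, but it is not an H-matrix. Let agents use any stepsizes allowed by [1, Theorem 1], and let them take many gradient steps between exchanges. The error map per exchange then approaches $I-Q$, which has the eigenvalue $-1.2$. Thus [1, Theorem 3] needs a further hypothesis, such as the one adopted in [2]. Corollary 1 shows that no other law exchanging only these estimates is reliable on this problem.

**Corollary 2.** For the matrices of Theorem 4, if $PQ$ is an H-matrix, then some row of the preconditioner $P$ has more than $cn/(d+1)$ nonzero entries.

*Proof:* If each row of $P$ has at most $s$ nonzero entries, the Jacobi method for $PQx=-Pr$ is a diagonally dominant law of width at most $(d+1)s$. ∎

The last corollary determines how much regularization is needed when agent $i$ adds $\frac{\alpha_i}2\|x_i\|_2^2$ to the objective, as proposed in [1].

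**Corollary 3.** Consider problems of degree $d\ge3$ with one variable per agent and $0\prec\mu I\preceq Q\preceq LI$. Let $\alpha\ge0$ and
$$\alpha^*:=\frac{L-\kappa_d\mu}{\kappa_d-1}.$$
If $\alpha>\alpha^*$, then Algorithm 2, with a radius independent of $n$, solves the regularized problem for all independent choices $\alpha_i\ge\alpha$. If $\alpha<\alpha^*$, there are such problems for which the choice $\alpha_i=\alpha$ forces every reliable law to have width $\Omega(n)$.

*Proof:* The ratio $(L+\alpha)/(\mu+\alpha)$ is below $\kappa_d$ in the first case and above it in the second. In the first case, apply Theorem 3 to $Q+\alpha I$, with $\frac{\alpha_i-\alpha}2\|x_i\|_2^2$ included in $\varphi_i$. In the second, take a matrix from Theorem 4 with $\kappa$ equal to this ratio, scale it to have least eigenvalue $\mu+\alpha$, and subtract $\alpha I$. ∎

These results have limits. They concern exact convergence of time-invariant laws to a rest state, so they do not exclude round counters or approximate solutions. Width counts the variables that influence an agent at rest, which can exceed the number of scalars that it stores. The diagonally dominant law of Theorem 1 may use many more scalars than the law that it replaces. Finally, we have not determined the width needed at exactly $k_Q=\kappa_d$.

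## VIII. Conclusion

Reliable totally asynchronous minimization of a QP is possible exactly when it is possible by a diagonally dominant linear iteration with the same information pattern. For problems of degree $d$, the worst-case number of variables that an agent must track jumps from a constant to a constant fraction of the problem at the condition number $\kappa_d$. The behavior at the threshold itself remains open, as does the least number of auxiliary variables needed in Theorem 1.

## Appendix

*Proof of Theorem 2:* By Assumption 3, the synchronous iteration matrix has spectral radius less than $1$, so $z^*$ is linear. We may take $\hat x=0$, and updates then have the form
$$z_i\leftarrow A_{ii}z_i+\sum_{j\ne i}A_{ij}z_j(\tau^i_j).$$
Suppose that every error-free execution converges to $0$.

*Step 1: $\rho(A_{ii})<1$.* Otherwise there is a left eigenvector $u$ with $u^*A_{ii}=\theta u^*$ and $|\theta|\ge1$. Run synchronously from any state with $u^*z_i\ne0$. The term $u^*\sum_{j\ne i}A_{ij}z_j(k)$ tends to zero. It is not identically zero, since $|u^*z_i|$ would then never decrease. It therefore takes two distinct values $b$ and $b'$.

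Now let agent $i$ update $p$ times, each time reading either of the two corresponding tuples of messages. For any $J\subset\{0,\dots,p-1\}$, two such choices give final values of $u^*z_i$ that differ by $(b-b')\sum_{a\in J}\theta^a$. Selecting terms by the sign of their real or imaginary parts gives a set $J$ with $|\sum_{a\in J}\theta^a|\ge p/4$. For large $p$, one of the two choices yields $|u^*z_i|\ge1$. Repeating this procedure forever contradicts convergence.

*Step 2: reachable sets.* Let $M_{ij}=(I-A_{ii})^{-1}A_{ij}$ for $j\ne i$, and let $M_{ii}=0$. For a tuple $E=(E_1,\dots,E_N)$ of nonempty sets $E_i\subset Z_i$, define the Minkowski sums
$$(\mathcal ME)_i:=\sum_jM_{ij}E_j .$$
Suppose $E$ is finite and each agent $j$ has visited every point of $E_j$. By Step 1, repeated updates with fixed old messages let the agents visit a finite tuple arbitrarily close to $\mathcal ME$ in Hausdorff distance. We can thus build an execution in stages $E^0,E^1,\dots$, where each stage reads only the previous one and $E^{k+1}$ is within any chosen $\epsilon_k>0$ of $\mathcal ME^k$. Convergence requires that $\operatorname{diam}E^k:=\max_i\operatorname{diam}E_i^k$ tend to $0$. We use $1$-norms throughout.

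For $u\in Z_j$, define the seminorms $s_0(u)=\|u\|_1$ and
$$s_k(u):=\sum_{i_1,\dots,i_k}\|M_{i_ki_{k-1}}\cdots M_{i_1j}u\|_1 .$$
Let $\bar s_k$ be the maximum of $s_k$ over all $j$ and all unit vectors in $Z_j$. The set $(\mathcal M^kE)_i$ is a Minkowski sum with one term for each index sequence ending at $i$, and the extents of these terms along each coordinate add. So if two points of $E_j$ differ by $u$, then
$$\operatorname{diam}\mathcal M^kE\ge s_k(u)\Big/\sum_i\dim Z_i.\tag{6}$$

*Step 3: using the decoy.* Let $\Omega_i=\{z_i^*(y):y\in Y_i\}$. By (D1) and (D2),
$$z_i^*(y)=A_{ii}z_i^*(y)+\sum_{j\ne i}A_{ij}z_j^*(y^j),$$
so $\Omega_i\subset(\mathcal M\Omega)_i$. The sets $\Omega_i$ are bounded, and by (D3) they are not all $\{0\}$. Hence $\bar s_k\not\to0$.

There is therefore a basis vector $u$ of some $Z_j$ with $s_k(u)\not\to0$. If $\bar s_k$ is unbounded, choose $u$ so that $s_k(u)$ is unbounded. Run synchronously from a state with $z_j=u$ until the state is near $0$, and let $E^0$ consist of the first and last states. Two points of $E_j^0$ then differ by a vector $u'$ that is as close to $u$ as we wish.

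Suppose first that $\bar s:=\sup_k\bar s_k$ is finite. For $u'$ close enough to $u$, we have $s_k(u')\not\to0$. Also, $E^k$ is within $N\bar s\sum_l\epsilon_l$ of $\mathcal M^kE^0$. If $\sum_l\epsilon_l$ is small, (6) gives $\operatorname{diam}E^k\not\to0$, a contradiction.

Suppose instead that $\bar s_k$ is unbounded. Call a tuple *expanding* if two points of one of its sets differ by a vector on which $s_k$ is unbounded. The vectors on which $s_k$ is bounded form a subspace of each $Z_j$. Tuples close to an expanding tuple are therefore expanding, and we may take $E^0$ to be expanding. Since $s_{k+1}(u)=\sum_is_k(M_{ij}u)$, the tuple $\mathcal ME$ is expanding whenever $E$ is. By (6), finitely many sufficiently accurate stages lead from any expanding tuple to an expanding tuple of diameter at least $1$. Repeating this forever again contradicts convergence. ∎
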